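# An Elementary Proof of Learning Rates for Density Level Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the learning rates of Steinwart, Hush and Scovel for density level detection with a Gaussian support vector machine (SVM) on the unit ball of $\mathbb R^d$. For $\rho$-exponent $0<q\le\infty$ and geometric $\rho$-exponent $0<\alpha<\infty$, and with their parameters, we obtain their rate without its factor $n^\varepsilon$. The tools are Taylor's formula and Markov's inequality. Their theorem also makes a claim for $\alpha=\infty$ and a constant kernel width. We show that this claim is false for $d\ge2$, and that the claimed rate holds in all dimensions if the width shrinks logarithmically.

## 1 Introduction

An observation may be called anomalous if it falls where the data have low density. Suppose that the data come from a distribution $Q$ on $X$ which has a density $h$ with respect to a reference distribution $\mu$, and fix a level $\rho>0$ with $\mu(\{h=\rho\})=0$. The density level detection (DLD) problem asks for a function $f$, computed from samples, for which

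$$\mathcal S_P(f):=\mu\big(\{f>0\}\,\triangle\,\{h>\rho\}\big)$$

is small. Steinwart, Hush and Scovel [1] showed that this amounts to classifying samples of $Q$ against samples of $\mu$, and they proposed an SVM for the task. Our subject is their theorem on the learning rates of this SVM [1, Thm. 3.3], whose proof they defer to a companion paper (see [2]). On the way we also reprove the equivalence with classification [1, Thm. 2.3].

For ordinary labelled data, these rates were proved in [3] by means of local Rademacher averages, interpolation of function spaces, variance bounds, and an iteration that shrinks the norm of the solution. Later treatments [4, 5, 6] clip the decision function. This removes the iteration and yields faster rates for other parameters, but the proofs still rest on Talagrand's inequality. The simplest earlier arguments we know, and the closest to ours, are those of Xiang and Zhou [7] and Lin, Zeng and Chang [8], which treat labelled data and SVMs without offset. The latter splits the sample error into two parts. It bounds them using Bernstein's inequality, a uniform ratio inequality, a variance bound for the hinge loss, and a quoted covering number estimate.

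We keep their outline, which is to clip, discretize and take a union bound. However, we work throughout with a single signed measure and compare each candidate directly with one smooth function. One exponential moment then replaces the two concentration inequalities and the separate variance bound. We never pass to conditional probabilities or translate the assumptions into noise conditions, and the offset is handled in one sentence. The proof consists of three short lemmas and a comparison, and it quotes no result from empirical process theory or approximation theory.

One part of [1, Thm. 3.3] cannot be proved. Its last sentence asserts that a constant kernel width suffices when $\alpha=\infty$, and Section 4 gives a counterexample for every $d\ge2$. Theorem 3.6 contains all the other assertions in a stronger form, together with a corrected version of that sentence.

## 2 The classification risk is linear

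In this section $X$ is any measurable space. We write $s:=1/(1+\rho)$, and we let $P$ be the distribution that draws a positive example from $Q$ with probability $s$ and a negative example from $\mu$ otherwise. Its classification risk is

$$\mathcal R_P(f):=sQ(\{f\le0\})+(1-s)\mu(\{f>0\}),$$

and $\mathcal R_P$ denotes the infimum over all measurable $f$. With the convention $\operatorname{sign}0=-1$ we define

$$f^*:=\operatorname{sign}(h-\rho),\qquad w:=s|h-\rho|,\qquad \nu:=sQ-(1-s)\mu .$$

Then $d\nu=f^*w\,d\mu$ and $\int w\,d\mu\le1$. We abbreviate $\int g\,d\nu$ by $\nu(g)$, and for measurable $g:X\to[-1,1]$ we put

$$D(g):=\nu(f^*-g)=\int|f^*-g|\,w\,d\mu .$$

Finally, $[f]:=\max\{-1,\min\{1,f\}\}$ denotes the clipped function.

Since $\mathcal R_P(f)=\frac12-\frac12\nu(\operatorname{sign}f)$, the function $f^*$ minimizes the risk, and

$$\mathcal R_P(f)-\mathcal R_P=\int_{\{\operatorname{sign}f\ne f^*\}}w\,d\mu\ \le\ D([f]). \tag{1}$$

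The inequality, a form of Zhang's [9], holds because $|f^*-[f]|\ge1$ on the domain of integration. The equality already gives the equivalence theorem of [1].

**Theorem 2.1** *For measurable $f_n:X\to\mathbb R$ we have $\mathcal S_P(f_n)\to0$ if and only if $\mathcal R_P(f_n)\to\mathcal R_P$. In particular, $\mathcal S_P(f)=0$ if and only if $\mathcal R_P(f)=\mathcal R_P$.*

**Proof:** Splitting the integral in (1) at $w=t$ shows, for all $t>0$,

$$t\,\mathcal S_P(f)-t\,\mu(\{w<t\})\ \le\ \mathcal R_P(f)-\mathcal R_P\ \le\ t\,\mathcal S_P(f)+\int_{\{w>t\}}w\,d\mu. \tag{2}$$

It remains to note that $\mu(\{w<t\})\to0$ as $t\to0$, and that the last integral tends to $0$ as $t\to\infty$. ■

Rates require a quantitative assumption on $h$ near the level $\rho$.

**Definition 2.2** The density $h$ has *$\rho$-exponent* $q\in(0,\infty]$ if $\mu(\{|h-\rho|\le t\})=O(t^q)$ as $t\to0$. Here $t^\infty:=0$ for $t<1$.

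Under this assumption there are $c>0$ and $t_0\in(0,1)$ with

$$\mu(\{w<t\})\le ct^q,\qquad 0<t\le t_0. \tag{3}$$

We write $\kappa:=\frac{q+1}{q+2}$. For $q=\infty$, all such fractions are understood as limits.

## 3 Learning rates for the support vector machine

From now on $X$ is the closed unit ball of $\mathbb R^d$, and $H$ is the reproducing kernel Hilbert space of $k(x,x')=\exp(-\sigma^2|x-x'|^2)$ on $X$. Let $(x_1,z_1),\dots,(x_n,z_n)$ be independent with law $Q\otimes\mu$. The SVM of [1] returns a pair $(f,b)\in H\times\mathbb R$ that minimizes $\lambda\|f\|_H^2+L_n(f+b)$, where

$$L_n(F):=\frac1n\sum_{i=1}^n\Big(s\,(1-F(x_i))_++(1-s)\,(1+F(z_i))_+\Big).$$

We call any such pair a *solution*. Comparison with $(0,0)$ shows that $\|f\|_H\le\lambda^{-1/2}$.

Let $\nu_n:=\frac1n\sum_i\big(s\delta_{x_i}-(1-s)\delta_{z_i}\big)$ be the empirical version of $\nu$. As is well known, clipping does not increase the hinge loss, and this loss is affine on $[-1,1]$. Hence

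$$L_n(F)\ \ge\ L_n([F])=1-\nu_n([F]). \tag{4}$$

Below, $C$ denotes constants that depend only on $d,\mu,h,\rho$ and the exponents. The first lemma contains all the concentration we need. It uses the same splitting as (2), a device familiar from Tsybakov's work [10].

**Lemma 3.1** *Let $h$ have $\rho$-exponent $q$, let $u:X\to[-2,2]$ be measurable, and let $y>0$. With probability at least $1-e^{-y}$,*

$$\nu_n(u)\le\nu(u)+\frac12\int|u|\,w\,d\mu+C\Big(\frac yn\Big)^{\kappa}.$$

**Proof:** Since $\nu_n(u)-\nu(u)\le4$, we may assume $y\le n$. Put $t:=t_0(y/n)^{1/(q+2)}$ and $\theta:=t/12$. The quantity $\nu_n(u)$ is the mean of $n$ independent copies of $Z:=su(x_1)-(1-s)u(z_1)\in[-2,2]$. We have

$$sh+1-s\ \le\ w+2\ \le\ 3w/t+2\cdot\mathbf 1_{\{w<t\}},$$

so convexity of the square and (3) give

$$\mathbb EZ^2\le\int u^2\,(sh+1-s)\,d\mu\le\frac6t\int|u|\,w\,d\mu+8ct^q .$$

From $e^a\le1+a+a^2$ for $|a|\le1$ we get $\mathbb Ee^{n\theta\nu_n(u)}\le\exp\big(n\theta\nu(u)+n\theta^2\mathbb EZ^2\big)$. By Markov's inequality, with probability at least $1-e^{-y}$,

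$$\nu_n(u)-\nu(u)\le\theta\,\mathbb EZ^2+\frac y{n\theta}\le\frac12\int|u|\,w\,d\mu+ct^{q+1}+\frac{12y}{nt}.$$

Each of the last two terms is at most $C(y/n)^\kappa$. ■

We next describe $H$. The smooth map

$$\Phi:\mathbb R^d\to L_2(\mathbb R^d),\qquad \Phi(x):=(4\sigma^2/\pi)^{d/4}e^{-2\sigma^2|x-\,\cdot\,|^2},$$

satisfies $\langle\Phi(x),\Phi(x')\rangle=k(x,x')$. Thus $H$ consists of the functions $f=\langle\varphi,\Phi(\cdot)\rangle$ with $\varphi\in L_2(\mathbb R^d)$, and $\|f\|_H$ is the least norm of such a $\varphi$. We use the minimal $\varphi$ to extend $f$ to $\mathbb R^d$. For a multi-index $J$, differentiating $k$ in both arguments at $x=x'$ gives

$$\|\partial^J\Phi(x)\|_2^2=\sigma^{2|J|}(2J)!/J!\le(2\sigma)^{2|J|}J!.$$

By the Cauchy–Schwarz inequality,

$$\frac{|\partial^Jf(x)|}{J!}\le\frac{(2\sigma)^{|J|}}{\sqrt{J!}}\,\|f\|_H,\qquad x\in\mathbb R^d. \tag{5}$$

This bound lets us replace the possible outputs of the SVM by a finite list. Rounding Taylor coefficients is a classical method going back to Kolmogorov. It was applied to rescaled Gaussian kernels by van der Vaart and van Zanten [11].

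**Lemma 3.2** *For $\sigma\ge1$ and $n\ge2$ there is a set $G$ of measurable functions $X\to[-1,1]$ with $\log|G|\le C\sigma^d\log^{d+1}n$ and the following property. If $\|f\|_H\le n$ and $b\in\mathbb R$, then $\sup_X|[f+b]-g|\le3/n$ for some $g\in G$.*

**Proof:** Since $|f|\le n$, we may move $b$ into $[-n-1,n+1]$ without changing $[f+b]$.

Partition $[-1,1]^d$ into $\lceil4d\sigma\rceil^d$ equal cubes. For $x$ in a cube with centre $z$, put $v:=2\sigma(x-z)$. Then $\sum_i|v_i|\le\frac12$, and hence $\sum_{|J|=j}|v^J|\le2^{-j}$. With $m:=\lceil2\log_2n\rceil$, Taylor's formula and (5) yield coefficients $|a_J|\le3n$ such that, on this cube,

$$\Big|f(x)+b-\sum_{|J|<m}a_Jv^J\Big|\le n2^{-m}\le\frac1n .$$

Rounding each $a_J$ towards zero to a multiple of $1/n$ changes the sum by at most $2/n$. Let $G$ consist of the clipped piecewise polynomials of this form with coefficients in $n^{-1}\mathbb Z\cap[-3n,3n]$. Then $\log|G|\le\lceil4d\sigma\rceil^dm^d\log(6n^2+1)$. ■

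These two lemmas allow us to compare the SVM with any function in $H$ that is bounded by one.

**Proposition 3.3** *Let $h$ have $\rho$-exponent $q$. Let $n\ge2$, $\sigma\ge1$, $\lambda\ge n^{-2}$ and $\gamma\ge1$, and fix $f_0\in H$ with $|f_0|\le1$. With probability at least $1-e^{-\gamma}$, every solution satisfies*

$$\mathcal R_P(f+b)-\mathcal R_P\le2\lambda\|f_0\|_H^2+3D(f_0)+C\Big(\frac{\sigma^d\log^{d+1}n+\gamma}{n}\Big)^{\kappa}.$$

**Proof:** Apply Lemma 3.1 with $y:=\gamma+\log|G|$ to each $u=g-f_0$, $g\in G$. Here $\nu(u)=D(f_0)-D(g)$ and $\int|u|w\,d\mu\le D(f_0)+D(g)$. So with probability at least $1-e^{-\gamma}$,

$$\nu_n(g-f_0)\le\tfrac32D(f_0)-\tfrac12D(g)+C(y/n)^\kappa\qquad\text{for all }g\in G .$$

A solution has $\|f\|_H\le n$, so some $g\in G$ is within $3/n$ of $[f+b]$. Comparing $(f,b)$ with $(f_0,0)$ and using (4), we find

$$\nu_n(g-f_0)\ge-\lambda\|f_0\|_H^2-3/n .$$

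Together these bounds give

$$D([f+b])\le D(g)+3/n\le2\lambda\|f_0\|_H^2+3D(f_0)+2C(y/n)^\kappa+9/n.$$

Now use (1) and $1/n\le(y/n)^\kappa$. ■

It remains to choose $f_0$. Let $X_+:=\{h>\rho\}$ and $X_-:=\{h<\rho\}$. For $x\in X_\pm$ let $\tau_x:=\operatorname{dist}(x,X_\mp)$, where the distance to the empty set is $\infty$. The second assumption of [1] is as follows.

**Definition 3.4** The density $h$ has *geometric $\rho$-exponent* $\alpha\in(0,\infty]$ if $\tau^{-1}\in L_{\alpha d}(w\,d\mu)$. For $\alpha<\infty$ this means $\int\tau_x^{-\alpha d}|h-\rho|\,d\mu<\infty$. For $\alpha=\infty$ it means that $\tau$ is bounded away from zero $\mu$-almost surely.

As in [3], we obtain $f_0$ by smoothing $f^*$. We first extend $f^*$ beyond $X$ by assigning each point to the nearer of the two classes.

**Lemma 3.5** *Let $h$ have geometric $\rho$-exponent $\alpha$. For every $\sigma>0$ there is an $f_0\in H$ with $|f_0|\le1$, $\|f_0\|_H^2\le C\sigma^d$, and*

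$$D(f_0)\le C\sigma^{-\alpha d}\quad\text{if }\alpha<\infty,\qquad D(f_0)\le Ce^{-\sigma^2/C}\quad\text{if }\alpha=\infty .$$

**Proof:** For $|z|\le2$ let $\psi(z):=1$ if $\operatorname{dist}(z,X_+)<\operatorname{dist}(z,X_-)$, and $\psi(z):=-1$ otherwise. For $|z|>2$ let $\psi(z):=0$. With a standard normal vector $\xi$ in $\mathbb R^d$, define

$$f_0(x):=\mathbb E\,\psi\Big(x+\frac{\xi}{2\sigma}\Big)=\big\langle(\sigma^2/\pi)^{d/4}\psi,\Phi(x)\big\rangle .$$

The first expression gives $|f_0|\le1$, and the second gives the norm bound. For $x\in X_\pm$, the triangle inequality shows that $\psi(z)=f^*(x)$ whenever $|z-x|<\min\{\tau_x/2,1\}$. Therefore

$$|f^*(x)-f_0(x)|\le2\Pr\big(|\xi|\ge\sigma\min\{\tau_x,2\}\big).$$

If $\alpha<\infty$, Markov's inequality for $|\xi|^{\alpha d}$ bounds this by $C\sigma^{-\alpha d}(\tau_x^{-\alpha d}+1)$. If $\alpha=\infty$, Markov's inequality for $e^{|\xi|^2/4}$ bounds it by $Ce^{-\sigma^2/C}$ almost surely. Now integrate against $w\,d\mu$. ■

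We can now prove the rates. The parameters in part i) are exactly those of [1, Thm. 3.3], where the bound is $C_\varepsilon\gamma^2n^{-\beta+\varepsilon}$ for each $\varepsilon>0$.

**Theorem 3.6** *Let $X$ be the closed unit ball of $\mathbb R^d$, and let $h$ have $\rho$-exponent $q\in(0,\infty]$ and geometric $\rho$-exponent $\alpha\in(0,\infty]$. There is a constant $C$ such that the following holds for all $n\ge1$ and $\gamma\ge1$.*

*i) If $\alpha<\infty$, put*

$$\beta:=\begin{cases}\dfrac{\alpha}{2\alpha+1}&\text{if }\alpha\le\dfrac{q+2}{2q},\\[2ex]\dfrac{2\alpha(q+1)}{2\alpha(q+2)+3q+4}&\text{otherwise,}\end{cases}$$

*and use $\lambda_n:=n^{-\beta(\alpha+1)/\alpha}$ and $\sigma_n:=\lambda_n^{-1/((\alpha+1)d)}$. With probability at least $1-e^{-\gamma}$, every solution satisfies*

$$\mathcal R_P(f+b)\le\mathcal R_P+C\gamma\,n^{-\beta}.$$

*ii) If $\alpha=\infty$, use $\lambda_n:=n^{-\kappa}$ and $\sigma_n:=\log(en)$. With probability at least $1-e^{-\gamma}$, every solution satisfies*

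$$\mathcal R_P(f+b)\le\mathcal R_P+C\gamma\,n^{-\kappa}\log^{2d+1}(en).$$

**Proof:** The case $n=1$ is trivial, since risks are at most one. For $n\ge2$ we insert Lemma 3.5 into Proposition 3.3.

In part i), $1/\beta$ equals either $2+\frac1\alpha$ or $\frac1\kappa+\frac{3q+4}{2q+2}\cdot\frac1\alpha$. Since $1\le1/\kappa<2$, in both cases

$$\frac1\beta>\frac1\kappa+\frac1\alpha .$$

This implies $\lambda_n\ge1/n$ and $\kappa(1-\beta/\alpha)>\beta$. Moreover $\sigma_n^d=n^{\beta/\alpha}$, so that $\lambda_n\sigma_n^d=\sigma_n^{-\alpha d}=n^{-\beta}$. The excess risk is therefore at most

$$Cn^{-\beta}+C\gamma\,n^{-\kappa(1-\beta/\alpha)}\log^{d+1}n\ \le\ C'\gamma\,n^{-\beta}.$$

In part ii), the three terms of Proposition 3.3 are at most $Cn^{-\kappa}\log^d(en)$, $C/n$ and $C\gamma n^{-\kappa}\log^{2d+1}(en)$, respectively. ■

**Remark 3.7** Let $r:=\mathcal R_P(f)-\mathcal R_P>0$. Taking $t=t_0r^{1/(q+1)}$ in (2) and (3) gives $\mathcal S_P(f)\le Cr^{q/(q+1)}$, which is [1, Thm. 2.7 ii)]. Hence Theorem 3.6 also yields rates for $\mathcal S_P$.

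## 4 A constant kernel width is not enough

For $\alpha=\infty$ and $\lambda_n=n^{-\kappa}$, the rate $n^{-\kappa+\varepsilon}$ is claimed in [1] for constant $\sigma>2\sqrt d$. Earlier work gives reasons for doubt. Smale and Zhou [12] showed that a fixed Gaussian kernel approximates non-smooth functions very slowly. Sun, Gilbert and Tewari [13] observed that the constant in the usual approximation bound blows up as the exponent tends to infinity. For separated classes they used a logarithmically shrinking width, as we do in Theorem 3.6 ii).

These observations concern the approximation error, and a poor approximation may still have the correct sign (see [14]). The following example shows that the classification risk itself can fail to have a polynomial rate. It is not needed for Section 3.

**Theorem 4.1** *Fix $d\ge2$, $\sigma>0$ and $\rho=1$. There are distributions $\mu$ and $Q=h\mu$ on $X$ with $|h-\rho|=\frac12$ and $\tau>1$ almost surely, and sequences $n_j\to\infty$ and $\varepsilon_j\to0$, with the following property. If $n=n_j$ and $n^{-1}\le\lambda\le n^{-1/2}$, then with probability at least $\frac12$ every solution satisfies*

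$$\mathcal R_P(f+b)-\mathcal R_P\ge n^{-\varepsilon_j}.$$

This $h$ has every $\rho$-exponent and every geometric $\rho$-exponent, including $\infty$. Since $\frac12>e^{-1}$, the claim for constant width fails at $\gamma=1$, for every $q$. We do not decide the case $d=1$.

The idea is to put many positive atoms and one much lighter negative atom on a line. The solution must be close to $1$ at the positive atoms, and (5) then forces it to be positive at the negative atom too.

**Proof:** *The distribution.* We work in the plane of the first two coordinates. Integers $2\le N_1<N_2<\dots$ will be chosen below. For $j\ge1$, level $j$ consists of the atoms

$$p_{j,i}:=\Big(-\frac34+\frac i{8N_j},\,2^{-j}\Big),\quad0\le i\le N_j,\qquad\text{and}\qquad v_j:=\Big(\frac12,\,2^{-j}\Big).$$

Each $p_{j,i}$ has $\mu$-mass $10^{-N_j}$ and $h=\frac32$. The atom $v_j$ has $\mu$-mass $10^{-4N_j}$ and $h=\frac12$.

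Level $0$ consists of $(-\frac34,0)$ with $h=\frac32$ and $(\frac12,0)$ with $h=\frac12$. We choose their masses so that $\mu(X_+)=\mu(X_-)=\frac12$. Both masses exceed $\frac14$, because $\sum_{N\ge1}(N+1)10^{-N}<\frac14$. Off the atoms we set $h:=1$. Then $\int h\,d\mu=1$, and $\tau\ge\frac98$ at every atom.

*The choice of $N_j$.* The space $H$ contains every polynomial multiple of $e^{-\sigma^2|x|^2}$, since these functions are spanned by the $\langle\partial^J\Phi(0),\Phi(\cdot)\rangle$. Given $N_1,\dots,N_{j-1}$, polynomial interpolation therefore provides an $f_j\in H$ that vanishes where the second coordinate is $2^{-j}$ and satisfies $f_j+1=f^*$ on the finitely many atoms of levels $0,\dots,j-1$. This function does not depend on $N_j$.

Write $N:=N_j$ and $n:=n_j:=\lceil\sqrt{N!}\,\rceil$, and let $M$ be the number of atoms of levels $0,\dots,j$. As $N!$ grows faster than any exponential, we can take $N$ so large that

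$$\frac{\|f_j\|_H^2}{\sqrt n}\le10^{-4N},\qquad\frac{300\,M\,10^{4N}}{n}\le\frac14,\qquad\frac{\sqrt n\,(4\sigma)^{N+1}}{\sqrt{(N+1)!}}\le\frac12. \tag{6}$$

For $j\ge2$ we also require that level $j$ has $\mu$-mass at most $2^{-j}/(10n_{j-1})$.

*The sample.* Fix $j$. The levels beyond $j$ have total $\mu$-mass at most $1/(10n)$, so the probability that one of the $2n$ sample points falls there is at most $\frac14$. By Chebyshev's inequality, the empirical frequency of an atom of probability $p$ differs from $p$ by more than $p/10$ with probability at most $100/(np)$.

By (6), the following event thus has probability at least $\frac12$: only levels $0,\dots,j$ are sampled, and at each of their atoms the empirical $Q$- and $\mu$-frequencies are within ten percent of the true masses. We work on this event. Then

$$L_n(F)=\sum_z\Big(A_z\big(1-f^*(z)F(z)\big)_++B_z\big(1+f^*(z)F(z)\big)_+\Big),$$

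where $z$ runs over levels $0,\dots,j$. The pair $(A_z,B_z)/\mu(\{z\})$ is within ten percent of $(\frac34,\frac12)$ on $X_+$ and of $(\frac12,\frac14)$ on $X_-$. In particular, both $B_z$ and $A_z-B_z$ are at least $\mu(\{z\})/8$. These are the absolute slopes of the convex $z$-th summand on the two sides of its minimum at $F(z)=f^*(z)$. Hence

$$L_n(F)-L_n(f^*)\ge\frac18\sum_z\mu(\{z\})\,|F(z)-f^*(z)|. \tag{7}$$

The function $f_j+1$ agrees with $f^*$ at all these atoms except $v_j$, so

$$L_n(f_j+1)-L_n(f^*)=2(A_{v_j}-B_{v_j})\le10^{-4N}.$$

Let $(f,b)$ be a solution and $F:=f+b$. Comparison with $(f_j,1)$ and the first condition in (6) give $L_n(F)-L_n(f^*)\le2\cdot10^{-4N}$. By (7),

$$\sum_{i=0}^N|F(p_{j,i})-1|\le16\cdot10^{-3N}.$$

*Extrapolation.* Along the line containing level $j$, interpolate $F-1$ at the $N+1$ points $p_{j,i}$. These have spacing $1/(8N)$ and distance less than $2$ from $v_j$. At $v_j$, the $i$-th Lagrange basis polynomial therefore has absolute value at most

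$$\frac{(16N)^N}{i!\,(N-i)!}\le(32e)^N\le100^N .$$

By (5) and $\|f\|_H\le\sqrt n$, the interpolation remainder at $v_j$ is at most $\sqrt n\,(4\sigma)^{N+1}/\sqrt{(N+1)!}\le\frac12$. Consequently

$$|F(v_j)-1|\le16\cdot10^{-N}+\tfrac12<1 .$$

So $F(v_j)>0$, although $f^*(v_j)=-1$. By (1) the excess risk is at least $\frac1410^{-4N}$. Since $\log n\sim\frac12N\log N$, this equals $n^{-\varepsilon_j}$ with $\varepsilon_j\to0$. ■
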